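# Saturation of channel capacity for the nondispersive nonlinear optical fiber with band-limited signals and an oversampling detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear Schrödinger equation with zero dispersion and distributed Gaussian noise of bandwidth $B$. The detector is that of Reznichenko, Chernykh, Smirnov and Terekhov: it samples the field at rate $B$, removes the nonlinear phase, and applies a linear projection. For non-overlapping pulses these authors found that the capacity grows as $\log\log P$ in an intermediate range of the power $P$. We take signals of bandwidth $W$ in long periodic frames, project on a band of width $W_d$, where $W\le W_d\le B$, and treat the noise exactly. We prove that the capacity is bounded in $P$ if and only if $B\ge 2(W+W_d)$. Otherwise it grows as a multiple of $\log P$, up to constant factors. For the matched filter, at least four samples per symbol, and weak noise, we find the capacity at every power to within an absolute constant per symbol. This establishes a nonlinear Shannon limit for this detector which no input distribution or decoder can overcome.

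## I. Introduction

The Kerr nonlinearity is widely believed to put a ceiling on the information rate of an optical fiber, the so-called nonlinear Shannon limit [1,2]. The usual evidence consists of rates computed for particular inputs and decoders. As stressed in Ref. [3], such rates do not show that the capacity itself is bounded, and the general upper bound of Ref. [4] grows as $\log P$. More is known at zero dispersion. The statistics of one output sample were found in Ref. [5]. The per-sample capacity grows as $\frac12\log P$ at very large power [6,7] and as $\log\log P$ in an intermediate power range [8].

Per-sample results ignore the bandwidth of the receiver. Kramer [9] studied a receiver which filters before sampling and adds thermal noise. For idealized temporal noise statistics and fixed noise bandwidth he obtained an upper bound growing as $\frac12\log P$. Reznichenko, Chernykh, Smirnov and Terekhov [10] studied the zero-dispersion form of the standard coherent receiver: fast sampling, back-propagation, and matched filtering. For non-overlapping pulses, in the leading order in the noise power, they again found the $\log\log P$ law. Such pulses are not band-limited, so the capacity at fixed bandwidth remained open.

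In this paper we keep the equation and the detector of Ref. [10], but use band-limited signals in long periodic frames. Let $W\le W_d\le B$ be the bandwidths of the signal, of the detector's projection, and of the noise. The sampling rate is $B$. We prove that the capacity $C(P)$ is bounded in $P$ exactly when $B\ge2(W+W_d)$ (Theorems 1 and 3). This includes the regime $B\gg W=W_d$ of Ref. [10]. If $W_d=W$, $B\ge4W$, and $\gamma QL^2B$ is below an absolute constant, then for all $P$
$$
C(P)=W\left[\log\left(1+\frac{\min\{P,\,1/(\gamma L)\}}{QLW}\right)+O(1)\right],\tag{1}
$$
with an absolute bound on the $O(1)$ term (Theorem 2). Here $\gamma$ is the Kerr coefficient, $L$ is the fiber length, and $Q$ is the noise power per unit length and unit frequency. To our knowledge, no power-independent upper bound was known for this detector.

The mechanism is as follows. At high power the noise is effectively multiplicative, and the $\log\log P$ term is the information carried by the order of magnitude of a pulse. Non-overlapping pulses choose their orders of magnitude independently. A band-limited signal cannot, because it has only a bounded number of zeros per symbol. Its rounded logarithmic intensity therefore has bounded entropy per symbol, and $\log\log P$ survives only once per frame.

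The closest precedent we know is due to Koch and Lapidoth [11], who showed that slowly decaying multipath removes the $\log\log$ growth in fading channels. Our lower bounds on entropies use Jacobians and Bézout's theorem, a method taken from the work on noncoherent fading [12,13].

Section II describes the model. In Sec. III we study the statistics of the detected samples. In Sec. IV we estimate the entropies and obtain Eq. (1). Section V treats sampling rates below the threshold. Technical estimates are collected in the Appendices.

## II. Model of the channel and of the detector

The field obeys
$$
\partial_z\psi-i\gamma|\psi|^2\psi=\eta,\qquad
\langle\eta(z,t)\bar\eta(z',t')\rangle=Q\,\frac{\sin\pi B(t-t')}{\pi(t-t')}\,\delta(z-z'),\tag{2}
$$
where $\gamma,Q>0$ and $\eta$ is a circular Gaussian noise. In the notation of Ref. [10], $B=1/\Delta=W'/2\pi$. The noises at the sampling times $t_j=j/B$ are independent.

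A frame has duration $T=n/B$, with $n$ even. Put $N=\lfloor WT\rfloor\ge1$ and $M=\lfloor W_dT\rfloor$. Within a frame the input signal is
$$
\psi(0,t)=X(t)=\sum_{k\in\mathcal N}X_ke^{2\pi ikt/T},\tag{3}
$$
where $\mathcal N$ consists of $N$ consecutive integers. Equivalently, $X$ is a train of $N$ periodic sinc pulses. The coefficients have an arbitrary joint distribution subject to $\mathbb E\sum|X_k|^2\le P$.

The detector forms
$$
Z_j=\psi(L,t_j)\,e^{-i\alpha\gamma L|\psi(L,t_j)|^2},\qquad
Y=\frac1n\sum_{j=0}^{n-1}Z_jv_j\in\mathbb C^M.\tag{4}
$$
Here $v_j=v(t_j)$, $v(t)=(e^{-2\pi ikt/T})_{k\in\mathcal M}$, and $\mathcal M\supset\mathcal N$ consists of $M$ consecutive integers. We take $\alpha=1$ unless stated otherwise. For $M=N$ the vector $Y$ is equivalent to the projections on the pulses, as in Ref. [10]. Different frames are independent uses of one vector channel, and we define the capacity, in nats per second, by
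$$
C(P)=\limsup_{T\to\infty}\frac1T\,\sup I(X;Y).\tag{5}
$$

In the proofs we measure $z$ in units of $L$, power in units of $1/(\gamma L)$, and, until Sec. V, time in units of $T$. The noise power per sample and the signal power become
$$
\sigma^2=\gamma QL^2B,\qquad p=\gamma LP .\tag{6}
$$
The intermediate range of Ref. [10] is $\sigma^2\ll p\ll\sigma^{-2}$, so it exists only for small $\sigma$. We put $K=N+M$, $\kappa=\min(1,\sigma^2)$, $e(t)=e^{2\pi it}$, and
$$
A^2(t)=|X(t)|^2+\sigma^2,\qquad A_j=A(t_j),\qquad G=\int_0^1A^2\,vv^*\,dt .\tag{7}
$$
The entries of $A^2vv^*$ are trigonometric polynomials of degree less than $K$. Hence the integral in Eq. (7) equals the average over any equispaced grid with at least $K$ nodes.

The letter $c$ denotes positive absolute constants, which may change from line to line. Differential and discrete entropies are denoted by $h$ and $H$. We use the Gaussian maximum-entropy bound freely. We also use its discrete analogue: an integer variable $k$ with $\mathbb E|k-k_0|\le a$ for some constant $k_0$ has $H(k)\le\log(1+a)+c$.

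## III. Statistics of the detected samples

Consider one sample with input $x$, and let $A^2=|x|^2+\sigma^2$. Passing to the frame that rotates with the nonlinear phase gives the exact representation [5]
$$
Z=Re^{i\Theta}=(x+b(1))\exp\Big(i\int_0^1|x+b(z)|^2dz-i\alpha|x+b(1)|^2\Big),\tag{8}
$$
where $b$ is a circular complex Brownian motion with $\mathbb E|b(z)|^2=\sigma^2z$. The following estimates are derived from Eq. (8) in Appendix A.

**Lemma 1.** *For all $x$, $\sigma>0$ and $\alpha\in[0,1]$,*
$$
\mathbb E R^2=A^2,\qquad \mathbb E\log R\ge\log A-c,\qquad h(R)\ge\log\sigma-c,\tag{9}
$$
$$
h(\Theta|R)\ge\log\min(1,\sigma A)-c,\tag{10}
$$
$$
h(Z)\ge\log(\pi e\sigma^2),\tag{11}
$$
$$
\operatorname{Var}Z\le c\sigma^2(1+A^4).\tag{12}
$$

To pass from single samples to their sums we need two facts. First, let $U$ have a density on $\mathbb R^d$, and let $\mathcal F$ be a smooth map into $\mathbb R^d$ whose Jacobian at $U$ is almost surely nonzero. If every point has at most $\mathcal D$ nondegenerate preimages, then [12,13]
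$$
h(\mathcal F(U))\ge h(U)+\mathbb E\log|\det\mathcal F'(U)|-\log\mathcal D .\tag{13}
$$
For a polynomial system, Bézout's theorem bounds $\mathcal D$ by the product of the degrees.

Second, let $J(\theta_1,\dots,\theta_d)$ be a trigonometric polynomial of degree at most one in each angle, and let $J_*$ be any of its nonzero coefficients. For random angles,
$$
\mathbb E\log|J(\theta)|\ge\log|J_*|+4h(\theta)-cd .\tag{14}
$$
Indeed, for $d=1$ we can write $|J|=a|1-\zeta_1e^{i\theta}||1-\zeta_2e^{i\theta}|$ with $|\zeta_{1,2}|\le1$, and then $|J_*|\le4a$. The Cauchy–Schwarz inequality gives $\int|J|^{-1/4}d\theta\le c|J_*|^{-1/4}$. Integrating over one angle at a time, we get $c^d|J_*|^{-1/4}$ for general $d$. Gibbs' inequality, with the density proportional to $|J|^{-1/4}$, now gives Eq. (14).

To each sample we assign a width and a length of its noise cloud:
$$
m_j=\begin{cases}\sigma,&\sigma A_j<1,\\ A_j,&\sigma A_j\ge1,\end{cases}
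\qquad l_j=\max\{m_j,\ A_j\min(1,\sigma A_j)\}.
$$
The product $l_jm_j$ is at least $\sigma^2$ and at least $\kappa A_j^2$. Therefore
$$
l_jm_j\ge\tfrac12(\sigma^2+\kappa A_j^2).\tag{15}
$$

**Lemma 2.** *Fix the input. Let $S$ and $S'$ be disjoint sets of $M$ sample indices each, and let $v_S$ be the matrix with columns $v_j$, $j\in S$. Then*
$$
h\Big(\sum_{j\in S\cup S'}Z_jv_j\Big)\ge\log\Big(|\det v_S|\prod_{j\in S}l_j\Big)+\log\Big(|\det v_{S'}|\prod_{j\in S'}m_j\Big)-cM.\tag{16}
$$

*Proof.* Conditioning does not increase entropy. We condition each $Z_j$ to lie on a curve, leaving the arc length $u_j$ free. There are two choices.

*Circle.* Reveal $R_j$ and put $u_j=R_j\Theta_j$. By Eqs. (9) and (10), the conditional entropy of $u_j$ is at least $\log[A_j\min(1,\sigma A_j)]-c$.

*Line,* used only when $\sigma A_j<1$. Draw an independent uniform angle $\varphi_j$. Reveal $\varphi_j$ and $\operatorname{Im}(e^{-i\varphi_j}Z_j)$, and put $u_j=\operatorname{Re}(e^{-i\varphi_j}Z_j)$. Since $h(Z)=h(R)+\mathbb E\log R+h(\Theta|R)$, Eqs. (9)–(11) give
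$$
h(Z_j)\ge\log[\sigma^2(1+A_j^2)]-c.
$$
By Eq. (12), the revealed coordinate has entropy at most $\log[\sigma(1+A_j^2)]+c$ for each $\varphi_j$. So the conditional entropy of $u_j$ is at least $\log\sigma-c$.

For $j\in S$ take the better of the available choices. For $j\in S'$ take the line if $\sigma A_j<1$, and the circle otherwise. The conditional entropy of $u\in\mathbb R^{2M}$ is then at least $\sum_S\log l_j+\sum_{S'}\log m_j-cM$.

In all cases $\partial Z_j/\partial u_j=e^{i\varphi_j}$, where $\varphi_j=\Theta_j+\pi/2$ for a circle. The Jacobian of $u\mapsto\sum Z_jv_j$ has modulus $2^{-M}|J|$, where
$$
J=\det\begin{pmatrix}e^{i\varphi_j}v_j\\ e^{-i\varphi_j}\bar v_j\end{pmatrix}_{j\in S\cup S'} .
$$
Fix the angles with $j\in S$. By the Laplace expansion, the coefficient of $\prod_{j\in S'}e^{i\varphi_j}$ in $J$ has modulus $|\det v_S||\det v_{S'}|$. All the angles are independent. Those with $j\in S'$ have entropies at least $-c$, either by construction or by Eq. (10). Thus Eq. (14) gives
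$$
\mathbb E\log|J|\ge\log|\det v_S\det v_{S'}|-cM.
$$
A preimage is determined by linear equations and at most $2M$ circle equations, so $\mathcal D\le2^{2M}$. It remains to apply Eq. (13) conditionally and to average over the revealed variables. ∎

## IV. Entropies and mutual information

Throughout this section $n\ge2K$. This holds whenever $B\ge2(W+W_d)$.

### A. Conditional entropy

Divide the indices $0\le j<n$ into residue classes $\mathcal J_r$ modulo an even number $q$. Take $q=2$ if $n<40K$, and $q=2\lfloor n/(40K)\rfloor$ otherwise. Each class has at most $41K$ elements. For every nonnegative trigonometric polynomial $g$ of degree less than $K$,
$$
\sum_{j\in\mathcal J_r}g(t_j)\ge\frac{n}{6q}\int_0^1g\,dt.\tag{17}
$$
For $q=2$ this holds because each class is an equispaced grid with $n/2\ge K$ nodes. This is the only step that needs the full condition $n\ge2K$. For $n\ge40K$ the gaps in a class are at most $\delta=2q/n\le1/(10K)$. Then $\int g\le\delta\sum g(t_j)+\delta\int|g'|$, and Bernstein's inequality $\int|g'|\le2\pi K\int g$ gives Eq. (17).

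For positive weights $w_j$, the Cauchy–Binet formula reads
$$
D_r(w):=\det\sum_{j\in\mathcal J_r}w_jv_jv_j^*=\sum_{S\subset\mathcal J_r,\ |S|=M}|\det v_S|^2\prod_{j\in S}w_j .\tag{18}
$$
The sum has at most $2^{41K}$ terms. The Cauchy–Schwarz inequality gives $D_r(l^2)D_r(m^2)\ge D_r(lm)^2$. Applying Eq. (17) to $g=(\sigma^2+\kappa A^2)|v^*a|^2$ for all $a\in\mathbb C^M$, and using Eq. (15), we find
$$
D_r(lm)\ge\Big(\frac n{12q}\Big)^M\det(\sigma^2I+\kappa G).
$$

Group the classes into $q/2$ pairs. For a pair $r,r'$ let $U$ be the sum of $Z_jv_j$ over both classes. Adding independent terms does not decrease entropy. Hence Lemma 2, applied to the largest terms in Eq. (18), gives
$$
h(U)\ge\tfrac12\log D_r(l^2)+\tfrac12\log D_{r'}(m^2)-cK .
$$
The same holds with $r$ and $r'$ exchanged. The average of the two inequalities yields
$$
h(U)\ge\log\det(\sigma^2I+\kappa G)+M\log(n/q)-cK.
$$
For fixed input, $nY$ is a sum of $q/2$ independent vectors of this kind. The entropy power inequality adds $M\log(q/2)$, and division by $n$ subtracts $2M\log n$. We obtain
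$$
h(Y|X)\ge\mathbb E\log\det(\sigma^2I+\kappa G)-M\log n-cK.\tag{19}
$$

### B. Output signal entropy

We now show that the matrix $G$ can be described, up to a factor $e$, with very little information. Let $\tau$ be uniform on $[0,1)$ and independent of everything else. Put
$$
\tau_i=\tau+\frac{i}{4K},\qquad\Gamma_i=\lceil\log A^2(\tau_i)\rceil,\qquad i\in\mathbb Z/4K\mathbb Z .
$$

**Lemma 3.** *For every input distribution,*
$$
H(\Gamma)\le cK+\log\big(1+\log(1+p/\sigma^2)\big).\tag{20}
$$

*Proof.* By the Fejér–Riesz theorem,
$$
\log A^2(t)=\mathrm{const}+2\sum_{k=1}^{N-1}g_{\zeta_k}(t),\qquad g_\zeta(t)=\log|1-\zeta e(t)|,\quad|\zeta_k|<1 .
$$
For $0<\delta\le1/8$ and $|\zeta|\le1$ we claim that
$$
\int_0^1|g_\zeta(t+\delta)-2g_\zeta(t)+g_\zeta(t-\delta)|\,dt\le c\delta.\tag{21}
$$
For $\zeta=1$ the second difference equals $\log|1-\sin^2\pi\delta/\sin^2\pi t|$. This is $O(\delta^2/t^2)$ for $2\delta\le|t|\le1/2$, and $\log|1-\delta^2/t^2|+O(1)$ for $|t|\le2\delta$. Both regions contribute $O(\delta)$. Every other $g_\zeta$ is a translate of $g_1$ or of its convolution with a Poisson kernel. This proves Eq. (21).

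Take $\delta=1/(4K)$. Since $\tau$ is uniform, Eq. (21) gives
$$
\mathbb E|\Gamma_{i+1}-2\Gamma_i+\Gamma_{i-1}|\le2+cN/K\le c.
$$
So the $4K$ cyclic second differences of $\Gamma$ have total entropy at most $cK$.

These differences determine $\Gamma$ up to an additive constant, which is fixed by $\max_i\Gamma_i$. The quantity $\max_i\Gamma_i-\log\sigma^2$ lies between $0$ and $1+\log(4K\int A^2/\sigma^2)$. By Jensen's inequality its mean is at most $1+\log4K+\log(1+p/\sigma^2)$. The discrete maximum-entropy bound completes the proof. ∎

The matrix $\widetilde G=(4K)^{-1}\sum_ie^{\Gamma_i}v(\tau_i)v(\tau_i)^*$ is a function of $(\Gamma,\tau)$. Since the grid integrates Eq. (7) exactly, $G\le\widetilde G\le eG$.

For any $a\in\mathbb C^M$, the Cauchy–Schwarz inequality on the sampling grid gives
$$
|a^*Y|^2\le(a^*Ga)\,\frac1n\sum_j\frac{|Z_j|^2}{A_j^2}.
$$
Hence $Y^*\widetilde G^{-1}Y\le Y^*G^{-1}Y\le n^{-1}\sum_j|Z_j|^2/A_j^2$. By Eq. (9) the last expression has mean one. Therefore
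$$
h(Y|\Gamma,\tau)\le\mathbb E\log\det G+M\log(\pi e^2/M).\tag{22}
$$

### C. Capacity

Since $\tau$ is independent of $(X,Y)$, and $\Gamma$ is a function of $(X,\tau)$,
$$
I(X;Y)\le H(\Gamma)+h(Y|\Gamma,\tau)-h(Y|X).
$$
Substitute Eqs. (19), (20) and (22), and use $\det(\sigma^2I+\kappa G)\ge\kappa^M\det G$. The terms $\mathbb E\log\det G$ are finite and cancel. We have proved the following.

**Theorem 1.** *If $n\ge2(N+M)$, then for all input distributions and all values of the channel parameters*
$$
I(X;Y)\le M\log\frac{n}{\kappa M}+c(N+M)+\log\Big(1+\log\Big(1+\frac{P}{QLB}\Big)\Big).\tag{23}
$$
*In particular, if $B\ge2(W+W_d)$, then*
$$
\sup_PC(P)\le W_d\log\max\Big\{\frac1{\gamma QL^2W_d},\frac B{W_d}\Big\}+c(W+W_d).\tag{24}
$$

The proof works for every $\alpha\in[0,1]$, and it uses only that $|X|^2$ is a trigonometric polynomial of degree less than $N$. So the theorem also allows arbitrary phase modulation of the signal (3), of unlimited bandwidth. In particular, it covers any division of the nonlinear phase compensation between the transmitter and the detector.

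For $N=M=1$ a frame is a single rectangular pulse, and Eq. (23) has the $\log\log P$ form found in Ref. [10]. For longer frames this term is not multiplied by the number of symbols.

For the matched filter the bound (24) is tight up to the constant.

**Theorem 2.** *There are absolute constants $c_0,c>0$ with the following property. If $W_d=W$, $B\ge4W$ and $\gamma QL^2B\le c_0$, then for all $P>0$*
$$
\left|\frac{C(P)}W-\log\Big(1+\frac{\min\{P,1/(\gamma L)\}}{QLW}\Big)\right|\le c .
$$

*Proof.* Put $\varepsilon=\sigma^2N/n$, which tends to $\gamma QL^2W$, and $p_1=\min(p,1)$. For $\alpha=1$ the phase in Eq. (8) is $2\operatorname{Re}(\bar xg)+\Phi$, where $g=\int b-b(1)$ and $\Phi=\int|b|^2-|b(1)|^2$. The symmetry $b\to-b$ gives
$$
\mathbb EZ=\mathbb E\,e^{i\Phi}\big[x\cos(2\operatorname{Re}\bar xg)+i\,b(1)\sin(2\operatorname{Re}\bar xg)\big].\tag{25}
$$
It follows that $|\mathbb EZ|\le(1+c\sigma^2)|x|$. Differentiation shows that $x\mapsto\mathbb EZ-x$ has Lipschitz constant at most $c\sigma^2$ on $|x|\le1$. Choose $c_0\le1$ so that this constant is at most $1/2$.

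*Upper bound.* We have $\mathbb E\|Y\|^2\le cp+(N/n)(p+\sigma^2)\le c(p+\varepsilon)$. Equation (19) gives $h(Y|X)\ge N\log(\varepsilon/N)-cN$. Thus $I\le N\log(1+p/\varepsilon)+cN$. We use this bound for $p\le1$, and Eq. (24) for $p>1$.

*Lower bound.* Let $X$ be uniform on the convex set $\mathcal K\subset\mathbb C^N$ of signals with $\sup_t|X(t)|^2\le p_1$. Its volume is at least $(cp_1/N)^N$ by Appendix B.

Put $\mathcal F(X)=\mathbb E[Y|X]$. Sampling is an isometry and the projection (4) is a contraction, so $\mathcal F-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathcal K$. Hence $\mathcal F$ is injective and its Jacobian is at least $2^{-2N}$. This gives $h(\mathcal F(X))\ge N\log(p_1/N)-cN$.

By Eq. (12), $\mathbb E\|Y-\mathcal F(X)\|^2\le c\varepsilon$. So $h(\mathcal F(X)|Y)\le N\log(\varepsilon/N)+cN$, and $I\ge N\log(p_1/\varepsilon)-cN$. Together with $I\ge0$ this proves the theorem. ∎

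## V. Capacity below the critical sampling rate

Now let $B<2(W+W_d)$. We construct a carrier which converts transmitter bandwidth into detector bandwidth during a part of the time. During that part the detector has more real outputs than there are random phases.

In this section time is measured in units of $1/B$, so the sampling times are the integers modulo $n$. The constants $c$ may depend on the integer $q$ chosen below, but not on $\nu$, $\lambda$ or $n$.

### A. Input signal

Choose a rational $\mu\in(0,1)$ with $1-2W/B<\mu<2W_d/B$. Then choose an odd $q$ so large that $\vartheta=(q+1)/(2q)$ satisfies
$$
(1-\mu)\vartheta+2/q<W/B,\qquad\mu\vartheta<W_d/B.\tag{26}
$$
Let $\nu$ be a large integer such that $\nu$ and $\mu\nu$ are multiples of $2q$, and let $n$ be a multiple of $\nu$. Put
$$
\delta=\frac{\mu}{20q},\qquad\lambda=\lfloor\delta^2\nu/2\rfloor\ge1.
$$
We call the intervals $[k\nu,k\nu+\mu\nu)$ windows and denote their union by $\Omega$.

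Let $\Xi$ be the grid of points $(4qi+1)/(2q+2)$ modulo $n$. It has $n'=\vartheta n$ equispaced points, each at distance at least $1/(2q+2)$ from the integers. Of these, $M'=\mu\vartheta n$ lie in $\Omega$. The carrier is
$$
X_0(t)=a\prod_{s\in\Xi\setminus\Omega}\big(e(t/n)-e(s/n)\big),\qquad a=q\,2^\nu e^\lambda\max(\sigma,\sigma^{-1}).\tag{27}
$$
By periodicity, $X_0/a$ is a product of at most $\nu$ factors $e(t/\nu)-e(s/\nu)$, each of modulus at most 2. The product of these factors over all $s\in\Xi\cap[0,\nu)$ is $e(\vartheta t)-e(1/(4q))$, whose modulus at the integers is at least $1/q$. Hence
$$
|X_0(j)|\ge e^\lambda\max(\sigma,\sigma^{-1}),\qquad|X_0(t)|^2\le q^2\max(\sigma^2,\sigma^{-2})\,e^{4\nu}.\tag{28}
$$

The information is carried by independent variables $u_i$, $i\in q\mathbb Z\cap\Omega$, uniform on $[0,1]$:
$$
F(t)=1+\sum_iu_i\Psi(t-i),\qquad\Psi(t)=\Big[\frac{q\sin(\pi t/q)}{n\sin(\pi t/n)}\Big]^2 .
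$$
The Fejér kernel $\Psi$ has degree $n/q-1$. It equals 1 at zero and vanishes at the other points of $q\mathbb Z$ modulo $n$. Its shifts by these points sum to one, so $1\le F\le2$. By Eq. (26), a frequency shift of $X_0F$ has the form (3). We transmit this signal.

Let $L_s(t)=\frac1{n'}\sum_{k=0}^{n'-1}e(k(t-s)/n)$, $s\in\Xi$, be the Lagrange basis of the grid $\Xi$. For $s\in\Omega$ the ratio $L_s/X_0$ is a polynomial in $e(t/n)$ of degree $M'-1<M$. Therefore the following vector is a linear function of $Y$:
$$
Y'=\sum_j\zeta_jv'_j,\qquad v'_j=\big(\overline{L_s(j)}\big)_{s\in\Xi\cap\Omega},\qquad\zeta_j=\frac{Z_j\,e(-k_1j/n)}{\overline{X_0(j)}},\tag{29}
$$
where $k_1=\min\mathcal M$. Orthogonality of the $L_s$ gives $\|\sum z_jv_j'\|^2\le2\sum|z_j|^2$ for all $z_j\in\mathbb C$.

Write $\zeta_j=(F(j)+\rho_j)e^{i\theta_j}$, with $F(j)+\rho_j=|\zeta_j|$, and put $\sigma_j=\sigma/|X_0(j)|\le e^{-\lambda}$. By Eq. (28), $\sigma A_j\ge1$. Given $u$, the $\zeta_j$ are independent, and Eqs. (8)–(10) give
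$$
\mathbb E\rho_j^2\le\sigma_j^2,\quad h(\rho_j|u)\ge\log\sigma_j-c,\quad h(\theta_j|\rho_j,u)\ge-c,\quad\mathbb E\log|\zeta_j|\ge-c.\tag{30}
$$

### B. Conditional entropy

Call a sample near if its distance from $\Omega$ is less than $\delta\nu$, and far otherwise. There are at most $(\mu+3\delta)n$ near samples. Quantize their phases with step $e^{-\lambda}$, at an entropy cost of at most $\lambda+c$ each. Given $u$ and the quantized phases, the contribution of the near samples to $Y'$ is known up to mean square error $cne^{-2\lambda}$.

The number $e(n's/n)$ is the same for all $s\in\Xi$. So the far samples contribute
$$
\sum_{j\ \mathrm{far}}\omega_j\zeta_j\,f(s-j),\qquad f(t)=\frac1{n'(1-e(t/n))},
$$
to the component $s$, where $|\omega_j|\le2$ and $\omega_j$ does not depend on $s$. At distance $d$ from $n\mathbb Z$, Cauchy's estimate on a circle of radius $d/2$ gives $|f^{(\lambda)}|/\lambda!\le c\,2^\lambda d^{-\lambda-1}$.

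Cut each window into at most $7/\delta$ pieces of length at most $\delta\nu/6$. On each piece replace the far contribution by its Taylor polynomial in $s$ of degree $\lambda-1$. Since $\mathbb E|\zeta_j|^2\le9$, the root mean square error in each component is at most
$$
c\,(\delta\nu/3)^\lambda\sum_{k\ge0}(\delta\nu+k)^{-\lambda-1}\le ce^{-\lambda}.
$$
These piecewise polynomials lie in a fixed subspace $\mathcal V\subset\mathbb C^{M'}$, with $\dim\mathcal V\le7\lambda n/(\delta\nu)\le7\delta n/2$.

The component of $Y'$ in $\mathcal V$ has mean square at most $cn$. Its component in $\mathcal V^\perp$ is known up to mean square error $cne^{-2\lambda}$. Applying the Gaussian bound to both, and using $2M'=\mu n+\mu n/q$, we get
$$
h(Y'|u)\le\lambda(\mu+3\delta)n-2\lambda(M'-\dim\mathcal V)+cn\le-10\delta\lambda n+cn.\tag{31}
$$

### C. Output signal entropy and capacity

Reveal all $\rho_j$, and all $\theta_j$ with $j\notin\Omega$. The free variables are $u$ and the $\theta_j$ with $j\in\Omega$. Their number is exactly $2M'$. By Eq. (30),
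$$
h(u,\rho,\theta)\ge\sum_j\log\sigma_j-cn,
$$
whereas the revealed variables have entropy at most $\sum_j\log\sigma_j+cn$. So the free variables have conditional entropy at least $-cn$.

Put $\mathbf a_j=e^{i\theta_j}(v_j',0)$ and $\mathbf b_j=e^{-i\theta_j}(0,\bar v_j')$. The Jacobian of the map from the free variables to $Y'$ has modulus $2^{-M'}|J(\theta)|\prod_{j\in\Omega}|\zeta_j|$. Here $J$ is the determinant with columns
$$
\mathbf a_j-\mathbf b_j\quad(j\in\mathbb Z\cap\Omega),\qquad\sum_j\Psi(j-i)(\mathbf a_j+\mathbf b_j)\quad(i\in q\mathbb Z\cap\Omega).
$$
Each of $\mathbf a_j,\mathbf b_j$ occurs at most once in a nonzero term of its expansion. So $J$ has degree at most one in each of the $n$ angles.

Let $\Lambda_0$ consist of the integers in $\Omega$ which are even or divisible by $q$. Let $\Lambda_1$ consist of those which are odd or divisible by $q$. Both sets have $M'$ elements. Consider the coefficient $J_*$ of
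$$
\exp\Big(i\sum_{\Lambda_0\setminus\Lambda_1}\theta_j-i\sum_{\Lambda_1\setminus\Lambda_0}\theta_j\Big).
$$
When the columns of the second kind are expanded, they must select distinct indices $j$. Selecting $j\notin\Omega$ produces a factor $e^{\pm i\theta_j}$. Selecting $j\in\Omega\setminus q\mathbb Z$ removes the dependence on $\theta_j$. Neither choice contributes to $J_*$, so column $i$ must select $j=i$. Thus
$$
|J_*|=2^{\mu n/q}\,|\det v'_{\Lambda_0}|\,|\det v'_{\Lambda_1}|\ge e^{-cn},\tag{32}
$$
where the inequality is proved in Appendix B.

Since $h(\theta)\ge-cn$, Eq. (14) gives $\mathbb E\log|J|\ge-cn$. A preimage solves at most $3n$ equations of degree at most two in $u_i$, $\cos\theta_j$ and $\sin\theta_j$, so $\mathcal D\le2^{3n}$. Equations (13) and (30) now give $h(Y')\ge-cn$. With Eq. (31),
$$
I(X;Y)\ge I(u;Y')\ge(10\delta\lambda-c)\,n .
$$

By Eq. (28), the power constraint allows $\nu=\frac14\log p+O(1)$, and hence $\lambda=\frac18\delta^2\log p+O(1)$. These error terms do not depend on $n$ or $p$. Let $n\to\infty$ through multiples of $\nu$. In the other direction, Eqs. (9) and (11) give $I(X;Y)\le n\log(1+p/\sigma^2)$ for every input. We have proved the following.

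**Theorem 3.** *Fix $\gamma,Q,L>0$ and $0<W\le W_d\le B<2(W+W_d)$. Then*
$$
0<\liminf_{P\to\infty}\frac{C(P)}{\log P}\le\limsup_{P\to\infty}\frac{C(P)}{\log P}\le B .
$$

## VI. Conclusion

We have studied the nondispersive fiber with the detector of Ref. [10], for band-limited signals in long periodic frames and without expansion in the noise power. The capacity is bounded for $B\ge2(W+W_d)$ and is of order $\log P$ otherwise. Thus the $\log\log P$ law does not describe the high-power capacity for any choice of the three bandwidths. For the matched filter the threshold is four samples per symbol. At or above it, and for weak noise, the capacity follows Shannon's formula up to $P\sim1/(\gamma L)$ and then stays at $W\log[1/(\gamma QL^2W)]$, in both cases up to a constant per symbol.

This limit belongs to the fiber together with the detector. A receiver which retains all the samples has $W_d=B$ and falls under Theorem 3. Our results do not cover nonzero dispersion, or receivers which filter before sampling [9]. We have not optimized the absolute constants or determined the coefficient of $\log P$ below the threshold.

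## Appendix A: Proof of Lemma 1

*Equation (9).* We have $R=|x+b(1)|$, which gives $\mathbb ER^2=A^2$. Averaging over the phase of $b(1)$ gives
$$
\mathbb E\log R=\mathbb E\log\max(|x|,|b(1)|)\ge\log A-c.
$$
The density of $R$ is the integral of the Gaussian density along a circle. The part of any circle inside a disc of radius $r$ has length at most $2\pi r$. Hence this density is at most $c/\sigma$, and $h(R)\ge\log\sigma-c$.

*Equation (10).* Use the sine expansion of the Brownian bridge to write $b(z)=\xi\sin\pi z+b_0(z)$. Here $\xi$ is circular Gaussian with variance $s^2=2\sigma^2/\pi^2$. It is independent of $b_0$, which consists of $zb(1)$ and the higher harmonics. Given $b_0$, the modulus $R$ is fixed. Up to a constant, $\Theta$ equals, modulo $2\pi$,
$$
V=\tfrac12|\xi+\beta|^2,\qquad\beta=(4x+2b(1))/\pi .
$$
Put $d=s(s+|\beta|)$. Conditionally on $b_0$ we have $\operatorname{Var}V\le d^2$. Equation (9), applied to $|\xi+\beta|$, gives $h(V)\ge\log d-c$. Therefore
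$$
h(V\bmod2\pi)\ge h(V)-H(\lfloor V/2\pi\rfloor)\ge\log\frac d{1+d}-c\ge\log\min(1,d)-c .
$$
Finally, $\sigma A\le c\,d\,(1+|b(1)|/\sigma)$. Averaging over $b_0$ and using $h(\Theta|R)\ge h(\Theta|b_0)$, we obtain Eq. (10).

*Equation (11).* We follow the argument of Ref. [4]. Alternate $k$ times between adding Gaussian noise of variance $\sigma^2/k$ and applying the map $\psi\mapsto\psi e^{i|\psi|^2/k}$. This map preserves area, and so does the rotation in the detector. By the entropy power inequality, the result has entropy at least $\log(\pi e\sigma^2)$.

Its law is given by Eq. (8) with a Riemann sum in place of the integral. It therefore converges weakly to the law of $Z$, with fixed second moment $A^2$. Entropy is upper semicontinuous under such convergence, because relative entropy with respect to a Gaussian is lower semicontinuous.

*Equation (12).* With $b_*=\max_z|b(z)|$, Eq. (8) gives
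$$
|Z-xe^{i(1-\alpha)|x|^2}|\le b_*+2|x|\,(2|x|b_*+b_*^2).
$$
It remains to use $\mathbb Eb_*^4\le c\sigma^4$.

## Appendix B: Estimates of the volume and of the determinants

*The volume of $\mathcal K$.* We may take $\mathcal N=\{0,\dots,N-1\}$. Let the coefficients of $X$ be independent circular Gaussians of variance $1/N$. Šidák's inequality [14] states that centered jointly Gaussian real variables satisfy
$$
\Pr(|g_i|\le1\text{ for all }i)\ge\prod_i\Pr(|g_i|\le1).
$$
So, with probability at least $e^{-cN}$, the real and imaginary parts of $X$ are at most one in modulus at $8N$ equispaced points. On this event Bernstein's inequality gives $\sup|X|\le\sqrt2+\frac\pi8\sup|X|$, hence $\sup|X|<3$. The Gaussian density is at most $(N/\pi)^N$. Thus the set $\sup|X|\le3$ has volume at least $(c/N)^N$, and the bound for $\mathcal K$ follows by scaling.

*The determinants in Eq. (32).* Let $\Lambda$ be $\Lambda_0$ or $\Lambda_1$. List the points of $\Xi$ in $[0,n)$ in increasing order as $s_i$, and those of $\Lambda\cup(\Xi\setminus\Omega)$ as $x_i$. Both sets have $q+1$ points in every block $[2qk,2q(k+1))$. Hence the displacements $d_i=x_i-s_i$ satisfy $|d_i|\le2q$. The points $x_i$ are at least $1/(2q+2)$ apart.

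Since $L_s(s')=\delta_{ss'}$ on $\Xi$, the matrix $(L_s(x_i))$ is block triangular, and its determinant has modulus $|\det v'_\Lambda|$. This determinant is also a ratio of two Vandermonde determinants. With $\chi(t)=\log|2\sin(\pi t/n)|$ we get
$$
\log|\det v'_\Lambda|=\frac12\sum_{i\ne k}\big[\chi(x_i-x_k)-\chi(s_i-s_k)-(d_i-d_k)\chi'(s_i-s_k)\big].
$$
The inserted linear terms sum to zero, because $\sum_{k\ne i}\chi'(s_i-s_k)=0$ on an equispaced grid.

Each bracket is at least $-c/r_{ik}^2$, where $r_{ik}$ is the cyclic distance between $s_i$ and $s_k$, and $c$ depends only on $q$. For $r_{ik}\ge8q$ this follows from Taylor's formula and $|\chi''(t)|\le c/\operatorname{dist}(t,n\mathbb Z)^2$. For closer pairs it follows from the separation of the points. The sum is therefore at least $-cn$.
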